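# Optimal Confidence Regions for a Varying-Coefficient Model With Longitudinal Data and an Interval-Censored Time Origin

Claude

*Autonomous unpublished manuscript*

In the longitudinal model $Y(t)=\mathbf X^T(t)\boldsymbol\beta(t)+\varepsilon(t)$, time is often counted from an event that is known only to lie between two screening tests. We study confidence regions for $\boldsymbol\beta(t)$ when the event is uniformly distributed in this interval. Each of $n$ subjects has a bounded number of measurements, with bounded covariates and sub-Gaussian errors, and the coefficients and covariate moments lie in a known Hölder ball of order $s\ge1$. We give intervals and bands with finite-sample coverage under arbitrary within-subject dependence. For every design, the intervals have minimax length up to a constant factor. When the follow-up times have an intensity bounded above and below, and the screening intervals have comparable lengths of at most a quarter of the follow-up period, we find the minimax rate for every distribution of these lengths. For a fixed distribution, the usual rate $n^{-s/(2s+1)}$ is never attainable. With one screening length, $\boldsymbol\beta$ is not identified. With two or three badly approximable lengths, the rates are $n^{-s/(2s+4)}$ and $(\log n/n)^{s/(2s+3)}$. Four lengths are necessary, and almost any four are sufficient, for the best possible rate $n^{-s/(2s+3)}$. In these cases we also find the exact order of the optimal band width. The rates cannot be improved even when the errors are independent and normal with known variance.

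KEY WORDS: Bonferroni band; Boxcar deconvolution; Diophantine approximation; Minimax rate; Screening design; Seroconversion.

## 1. INTRODUCTION

Longitudinal studies of disease progression usually count time from the onset of the disease. Suppose that subject $i$, $i=1,\ldots,n$, is measured at times $t_{ij}$, $j=1,\ldots,n_i$, after onset, giving an outcome $Y_{ij}$ and a covariate vector $\mathbf X_{ij}=(1,X_{ij1},\ldots,X_{ijk})^T$. The varying-coefficient model

$$Y_{ij}=\mathbf X_{ij}^T\boldsymbol\beta(t_{ij})+\varepsilon_{ij},\qquad \boldsymbol\beta=(\beta_0,\ldots,\beta_k)^T, \tag{1}$$

lets each effect change with the age of the disease.

Wu, Chiang, and Hoover (1998) built confidence intervals and Bonferroni bands for (1) from a kernel estimator, and noted that the best rate for the widths was unknown. Later work includes the bands of Gu, Wang, Härdle, and Yang (2014) and, for mean curves, the rate theory of Cai and Yuan (2011), Zhang and Wang (2016), and Patilea and Saidi (2026). With bounded $n_i$ and smoothness $s$, the benchmark rate is $n^{-s/(2s+1)}$. All of this work treats the $t_{ij}$ as observed.

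In the example that motivated Wu et al., onset is seroconversion to HIV, which is detected at semiannual visits. Such a study records the length $W_i$ of the interval between the last negative test and the first positive test. It also records the time $a_{ij}$ from the first positive test to each measurement. Thus

$$t_{ij}=U_i+a_{ij},\qquad 0\le U_i\le W_i, \tag{2}$$

where the delay $U_i$ is unobserved and common to all measurements of the subject. The simulation of Wu et al. contains such a uniformly distributed displacement, but supplies it to the estimator. We ask what can be learned about $\boldsymbol\beta(t)$ when it is hidden.

Existing methods for uncertain origins include Bayesian joint models (Su and Hogan 2011), monotone regression (Zhang, Cheng, and Tu 2016), and likelihood methods (Woodbridge, Mandel, Goldberg, and Huppert 2023). To our knowledge, minimax rates for (1)–(2) have not been obtained. Equation (2) is a Berkson error model (see Delaigle, Hall, and Qiu 2006) and a random shift model (see Bigot and Gadat 2010). Its difficulty is that the characteristic function of a uniform variable has zeros. In uniform deconvolution, windows that overlap a known edge of the support resolve this problem (Groeneboom and Jongbloed 2003). Here no window overlaps the origin.

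The closest results concern boxcar deconvolution. It is classical that averages over two incommensurable lengths determine a function (Fine and Wilf 1965; Casey and Walnut 1994). For periodic signals in white noise, Johnstone and Raimondo (2004) linked the risk to Diophantine approximation and found degree of ill-posedness $3/2$ for one badly approximable width. The period acts there as a second length, and our rate for two lengths is the counterpart of theirs. For $J$ widths, De Canditiis and Pensky (2006) obtained upper bounds with degree $1+1/(2J)$, and Pensky and Sapatinas (2011) let $J$ grow to approach degree 1. In our nonperiodic problem, degree 1 is reached exactly with four lengths.

This article determines the cost of the hidden origin as a function of the screening design. The main result, Theorem 2, is a formula for the minimax length of a confidence interval. It holds uniformly over all distributions of comparable screening lengths, which may change with $n$. The upper bound rests on a local inversion inequality. The lower bound compares a curve with its own time shift, and so accounts for all the information in the shared delay, including that in higher moments.

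Section 2 constructs the confidence regions. Section 3 gives the general rate, and Section 4 evaluates it for designs with a few screening lengths. Section 5 discusses the consequences for cohort studies. Three appendixes contain the proofs.

## 2. ESTIMATION AND CONFIDENCE REGIONS

### 2.1 Conditions

Fix $s\ge1$ and let $s_0=\lceil s\rceil-1$. For a function $\phi$ on $[0,2]$, let

$$\|\phi\|_s=\max_{0\le j\le s_0}\|\phi^{(j)}\|_\infty+\sup_{x\ne y}\frac{|\phi^{(s_0)}(x)-\phi^{(s_0)}(y)|}{|x-y|^{s-s_0}}.$$

We assume the following, with known constants $m$, $\sigma>0$, $L\ge1$, and $0<\omega\le1$.

a. The design $\mathcal D=\{(W_i,n_i,a_{i1},\ldots,a_{in_i})\}_{i\le n}$ is observed, with $0<W_i\le1$, $0\le a_{ij}\le1$, and $n_i\le m$.

b. Given $\mathcal D$, the subjects are independent and $U_i$ is uniform on $[0,W_i]$.

c. The coordinates of $\mathbf X_{ij}$ are bounded by 1 in absolute value. Given $\mathcal D$ and $U_i$,
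$$E(\mathbf X_{ij}\mathbf X_{ij}^T)=\boldsymbol\Omega(t_{ij}),\qquad E(\mathbf X_{ij}\varepsilon_{ij})=\mathbf 0,\qquad E\exp(\varepsilon_{ij}^2/\sigma^2)\le2 .$$

d. Every entry of $\boldsymbol\beta$ and $\boldsymbol\Omega$ has $\|\cdot\|_s$ norm at most $L$, and the eigenvalues of $\boldsymbol\Omega(t)$ are at least $\omega$.

The covariates may vary with time, and the dependence within a subject is unrestricted. The delay is uniform, for example, if subject $i$ is screened every $W_i$ time units with a uniform phase that is independent of the onset. No assumption on the incidence curve is then needed.

Fix a coefficient $l$ and a level $0<\alpha<1/2$. A region for $\beta_l$ is *honest* if its coverage is at least $1-\alpha$ under every distribution that satisfies a–d with the given design or design law.

### 2.2 A Weighted Least Squares Estimator

Define the window averages

$$\bar\phi(a,w)=\frac1w\int_a^{a+w}\phi(y)\,dy,\qquad \bar\phi_{ij}=\bar\phi(a_{ij},W_i).$$

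With $\boldsymbol\mu=\boldsymbol\Omega\boldsymbol\beta$, conditions b and c give

$$E(\mathbf X_{ij}Y_{ij}\mid\mathcal D)=\bar{\boldsymbol\mu}_{ij},\qquad E(\mathbf X_{ij}\mathbf X_{ij}^T\mid\mathcal D)=\bar{\boldsymbol\Omega}_{ij}. \tag{3}$$

We therefore seek weights that recover the value of a function from its window averages. For $\zeta\ge1$, let $\mathbf v=(v_{ij})$ solve the strictly convex problem

$$R^2(t;\zeta)=\min_{\mathbf v}\{B^2(\mathbf v,t)+\zeta|\mathbf v|^2\},\qquad B(\mathbf v,t)=\sup_{\|\phi\|_s\le1}\Big|\sum_{i,j}v_{ij}\bar\phi_{ij}-\phi(t)\Big|, \tag{4}$$

where $|\cdot|$ is the Euclidean norm. Put

$$\hat{\boldsymbol\mu}(t)=\sum_{i,j}v_{ij}\mathbf X_{ij}Y_{ij},\qquad \hat{\boldsymbol\Omega}(t)=\sum_{i,j}v_{ij}\mathbf X_{ij}\mathbf X_{ij}^T, \tag{5}$$

and let $\hat{\boldsymbol\beta}(t;\zeta)$ minimize $|\hat{\boldsymbol\mu}(t)-\hat{\boldsymbol\Omega}(t)\mathbf b|$ over $\mathbf b\in[-L,L]^{k+1}$. Apart from this constraint, it is the estimator of Wu et al. (1998) with $v_{ij}$ in place of the kernel weights.

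### 2.3 Pointwise Intervals and Bonferroni Bands

Let $\zeta_0=\log\{2(k+1)(k+2)/\alpha\}$ and $\zeta_1=\zeta_0+\log(n+1)$. The interval for $\beta_l(t)$ is

$$\hat\beta_l(t;\zeta_0)\pm C_1R(t;\zeta_0). \tag{6}$$

For a band on a closed interval $\mathcal T\subset[0,1]$, take $n+1$ equally spaced grid points that include the endpoints. With $t'$ the grid point nearest to $t$, use

$$\hat\beta_l(t';\zeta_1)\pm\{C_1R(t';\zeta_1)+L/n\}. \tag{7}$$

**Theorem 1.** Suppose that conditions a–d hold. There are positive constants $C_1$ and $c_1$, depending only on $(\alpha,k,m,s,L,\sigma,\omega)$, such that the following hold for every $n$, every fixed design, and every $t\in[0,1]$.

(a) The interval (6) and the band (7) are honest.

(b) Every honest interval for $\beta_l(t)$ has expected length at least $c_1R(t;\zeta_0)$ under some distribution satisfying a–d.

*Proof.* See Appendix A.

*Remark 1.* Balancing worst-case bias against variance is the approach of Knafl, Sacks, and Ylvisaker (1985), and its optimality in Gaussian linear problems is due to Donoho (1994). Theorem 1 adapts these ideas to (1)–(2). The main task is to find the size of $R$.

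## 3. THE MINIMAX LENGTH FOR A GENERAL SCREENING DISTRIBUTION

We now let the design be random and add two conditions, with constants $\kappa\ge1$ and $0<\nu_0\le\nu_1$.

e. The designs of the subjects are iid. The law $G$ of $W_i$ has support $\mathcal S(G)\subset[\Delta,\kappa\Delta]$, where $0<\kappa\Delta\le1/4$.

f. Given $W_i=w$, the follow-up times have an intensity between $\nu_0$ and $\nu_1$. That is, for bounded measurable $\phi$,
$$E\Big\{\sum_j\phi(a_{ij})\,\Big|\,W_i=w\Big\}=\int_0^1\phi(a)\nu(a\mid w)\,da,\qquad \nu_0\le\nu\le\nu_1 .$$

Condition f allows iid follow-up times. It also allows regular follow-up after a randomized first appointment, with visits missed at random.

Let $\mathcal T=[\kappa\Delta,1-\kappa\Delta]$. For $t\in\mathcal T$, let $\ell_n(t)$ be the infimum, over honest intervals for $\beta_l(t)$, of the worst-case expected length. Define $\ell_n(\mathcal T)$ in the same way for bands on $\mathcal T$, using the maximum width. The competing procedures may use the design law.

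For integers $q\ge1$ and $Q\ge1$, define

$$d_q(w)=\Big\{\int\sin^2\Big(\frac{\pi qu}{w}\Big)\,dG(u)\Big\}^{1/2},\qquad \lambda_q(w)=d_q(w)\min\{d_q(w),\Delta\},$$

$$V(Q)=\sup_{w\in\mathcal S(G)}\ \sum_{1\le q<Q}\frac{q^2}{\lambda_q(w)}\in[0,\infty],$$

and, for real $N\ge1$,

$$r(N)=N^{-s/(2s+1)}+\inf_{Q\ge1}\Big\{\Big(\frac\Delta Q\Big)^s+\Big(\frac{V(Q)}N\Big)^{1/2}\Big\}. \tag{8}$$

A window of length $w$ erases the frequencies $q/w$, and $d_q(w)$ measures how well the other windows see them.

The *normal submodel* has the following form. The covariates $X_{ij1},\ldots,X_{ijk}$ are time-invariant independent random signs. The errors are iid $N(0,\sigma_0^2)$ with $\sigma_0=\sigma/4$. Covariates and errors are independent of each other and of the times. Only $\beta_l$ is nonzero.

**Theorem 2.** Suppose that conditions a–f hold. For $n\ge n_0$ and $t\in\mathcal T$,

$$c\,r(n)\le\ell_n(t)\le C\,r(n),\qquad \ell_n(t)\le\ell_n(\mathcal T)\le C\,r(n/\log n).$$

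The constants $c,C,n_0$ depend only on $(\alpha,k,m,s,L,\sigma,\omega,\kappa,\nu_0,\nu_1)$, and not on $\Delta$ or $G$. The upper bounds are attained by (6) and (7), which do not use the design law. The lower bound remains true in the normal submodel.

*Proof.* See Appendix B.

Because $r(N/x)\le x^{1/2}r(N)$ for $1\le x\le N$, the band (7) is always within a factor $C(\log n)^{1/2}$ of optimal.

**Corollary 1.** Suppose that conditions a–f hold and $t\in\mathcal T$.

(a) For a fixed design law, $\ell_n(t)\to0$ if and only if $G$ is not concentrated on the integer multiples of a single number.

(b) For any sequence of design laws, $\ell_n(t)=O(n^{-s/(2s+1)})$ if and only if $\Delta=O(n^{-1/(2s+1)})$.

(c) If $G$ is uniform on $[\Delta,(1+\gamma)\Delta]$ with $0<\gamma\le1$, then, uniformly in $\Delta$ and $\gamma$,

$$\ell_n(t)\asymp n^{-\frac s{2s+1}}+\min\Big\{\Delta^s,\ \Big(\frac{\Delta}{n\gamma^2}\Big)^{\frac s{2s+1}}+\Big(\frac{\Delta}{n\gamma}\Big)^{\frac s{2s+2}}+\Big(\frac{\Delta^2}{n}\Big)^{\frac s{2s+3}}\Big\}.$$

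*Proof.* See Appendix B.

*Remark 2.* When the error law is unknown, the lower bound is not confined to special curves. Suppose that $\sigma\ge(k+2)L$ and that the entries of $\boldsymbol\beta$ have norm at most $L/2$. Then every honest interval has expected length at least $c\,r(n)$ at this $\boldsymbol\beta$, for some error law. This is shown at the end of Section B.3.

## 4. THE NUMBER OF SCREENING LENGTHS

Screening protocols usually prescribe a few interval lengths. In this section the design law does not depend on $n$, and constants may depend on it.

Let $\|x\|_{\mathbb Z}$ be the distance from $x$ to the nearest integer. Call $w_1,\ldots,w_M$, $M\ge2$, *badly approximable* if, for some $c>0$,

$$\max_{j'}\|qw_{j'}/w_j\|_{\mathbb Z}\ge c\,q^{-1/(M-1)}\qquad\text{for all }j\text{ and all integers }q\ge1. \tag{9}$$

By a theorem of Perron (see Schmidt 1980, chap. 2), (9) holds if the $w_j$ are proportional to a basis of a real number field of degree $M$. An example is $w_j=2^{(j-1)/M}\Delta$.

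**Theorem 3.** Suppose that conditions a–f hold with a fixed design law, and let $t\in\mathcal T$.

(a) The exact orders of $\ell_n(t)$ and $\ell_n(\mathcal T)$ are as in Table 1.

(b) No $G$ gives a smaller order than the last row of Table 1. No $G$ with at most three support points satisfies $\ell_n(t)=O(n^{-s/(2s+3)})$.

All of the lower bounds remain true in the normal submodel.

*Table 1. Minimax Orders of Confidence Regions*

| Screening lengths | Interval length $\ell_n(t)$ | Band width $\ell_n(\mathcal T)$ |
|---|---|---|
| One, or all multiples of one number | $1$ | $1$ |
| Two, badly approximable | $n^{-s/(2s+4)}$ | $n^{-s/(2s+4)}$ |
| Three, badly approximable | $(\log n/n)^{s/(2s+3)}$ | $(\log^2n/n)^{s/(2s+3)}$ |
| Four or more (see note) | $n^{-s/(2s+3)}$ | $(\log n/n)^{s/(2s+3)}$ |

NOTE: For each $M\ge4$, the last row holds for badly approximable lengths and for Lebesgue-almost every choice of $M$ lengths. It also holds whenever $G$ has a nonzero absolutely continuous part. The probabilities of the lengths are arbitrary positive numbers.

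*Proof.* See Appendix C.

The interval (6) attains every entry of its column. The band (7) attains those in the first, third, and fourth rows. For the second row we use a different band, which depends on the design law.

*Remark 3.* The number four has an interpretation that is not used in the proofs. The data measure increments of a primitive of $\boldsymbol\mu$ over steps $w_1,\ldots,w_M$. Modulo $w_1$, the other steps generate a copy of $\mathbb Z^{M-1}$, and two nearby times must be compared along paths in this lattice. The factor $V(Q)/Q^3$ behaves like the electrical resistance between distant sites in a box of $Q$ sites. This has order $Q$, $\log Q$, and 1 in dimensions one, two, and three or more. The threshold is thus the one in Pólya's theorem on recurrence of random walks.

*Remark 4.* Theorem 3(b) concerns protocols that are fixed as $n$ grows. A protocol tuned to $n$ can use fewer lengths. Give equal mass to $\Delta$ and $(1+\gamma)\Delta$, with $\Delta$ fixed. Then $d_q\asymp q\gamma$ for $q\le1/(2\gamma)$, so $V(Q)\asymp Q/\gamma^2$ for $2\le Q\le1/(2\gamma)$. By Theorem 2, the choice $\gamma=n^{-1/(2s+3)}$ gives the optimal order $n^{-s/(2s+3)}$ for intervals.

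## 5. CONSEQUENCES FOR STUDIES OF CD4 DEPLETION

Wu et al. (1998) reported a cross-validated bandwidth of .46 years for CD4 data collected every six months. Their study thus lies near the boundary in Corollary 1(b), where the screening interval and the bandwidth are comparable, and our results do not contradict their qualitative findings.

The results do limit what a larger study could add. If a six-month schedule is kept exactly, then honest intervals do not shrink to zero for any number of subjects. For $s=2$, the rate $n^{-2/5}$ becomes $n^{-1/4}$ with two badly approximable lengths, and at best $n^{-2/7}$. By Corollary 1(c), randomizing the screening interval by a relative amount of order $n^{-1/7}$ is enough to attain the best rate.

Some spread of the follow-up times is also needed. If there are finitely many screening lengths and follow-up stays on the screening schedule, then the windows have finitely many endpoints. By (B.7) below, a bump that avoids these endpoints can be shifted slightly without changing the law of the data.

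We have not optimized constants or studied numerical performance. Growing $n_i$, nonuniform delays, and the exact order of the band width for an arbitrary $G$ are not covered.

## APPENDIX A: PROOF OF THEOREM 1

Throughout, $c$ and $C$ are positive constants that may change between occurrences.

**Lemma A.1.** Let $\langle\cdot,\cdot\rangle$ be a symmetric positive semidefinite bilinear form that is continuous on $C[0,2]$. The supremum

$$\rho=\sup\{\phi(t):\|\phi\|_s^2+\langle\phi,\phi\rangle\le1\}$$

is attained at some $\phi^*$, and $|\phi(t)-\rho\langle\phi^*,\phi\rangle|\le\rho\|\phi\|_s$ for every $\phi$.

*Proof.* The constraint set is compact in $C[0,2]$ by the Arzelà–Ascoli theorem. By homogeneity the constraint is active at $\phi^*$, and for $\epsilon>0$,

$$\rho+\epsilon\phi(t)\le\rho\big\{(\|\phi^*\|_s+\epsilon\|\phi\|_s)^2+\langle\phi^*+\epsilon\phi,\phi^*+\epsilon\phi\rangle\big\}^{1/2}.$$

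Letting $\epsilon\downarrow0$ gives $\phi(t)\le\rho\|\phi^*\|_s\|\phi\|_s+\rho\langle\phi^*,\phi\rangle$. Apply this also to $-\phi$. ∎

*Proof of (a).* Let $T_{ij}$ be one of the $(k+1)(k+2)$ entries of $\mathbf X_{ij}Y_{ij}$ and $\mathbf X_{ij}\mathbf X_{ij}^T$. By (3), $ET_{ij}=\bar\phi_{ij}$ for a function with $\|\phi\|_s\le C$. Hence $\sum v_{ij}T_{ij}$ has bias at most $CB(\mathbf v,t)$ for $\phi(t)$.

The sums $\sum_jv_{ij}(T_{ij}-ET_{ij})$ are independent over $i$. By the triangle inequality, their sub-Gaussian norms are at most $C(m\sum_jv_{ij}^2)^{1/2}$. Their total therefore exceeds $C\zeta^{1/2}|\mathbf v|$ in absolute value with probability at most $2e^{-\zeta}$. Thus all entries of (5) are within $CR(t;\zeta)$ of their targets, except with probability $2(k+1)(k+2)e^{-\zeta}$.

By definition, $|\hat{\boldsymbol\mu}-\hat{\boldsymbol\Omega}\hat{\boldsymbol\beta}|\le|\hat{\boldsymbol\mu}-\hat{\boldsymbol\Omega}\boldsymbol\beta|$ at $t$. It follows that

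$$\omega|\hat{\boldsymbol\beta}-\boldsymbol\beta|\le|\boldsymbol\Omega\hat{\boldsymbol\beta}-\boldsymbol\mu|\le2|\hat{\boldsymbol\mu}-\boldsymbol\mu|+2L(k+1)^{1/2}\|\hat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\rm op}. \tag{A.1}$$

This proves the coverage of (6) for large enough $C_1$. For (7), use a union bound over the grid and $|\beta_l(t)-\beta_l(t')|\le L/n$. ∎

*Proof of (b).* Apply Lemma A.1 with $\langle\phi,\psi\rangle=\zeta_0^{-1}\sum\bar\phi_{ij}\bar\psi_{ij}$. The weights $v_{ij}=\rho\bar\phi^*_{ij}/\zeta_0$ satisfy $B(\mathbf v,t)\le\rho$ and $\zeta_0|\mathbf v|^2\le\rho^2$. Hence $R(t;\zeta_0)\le2^{1/2}\rho$.

Take covariates as in the normal submodel, and write $X_{il}$ for the $l$th one. Let $\beta_l=g$, and set the other coefficients to 0. Given the covariates and $U_i$, let $Y_{ij}=\sigma_0y_j$, where $\mathbf y\in\{-1,1\}^{n_i}$ has probability

$$2^{-n_i}\Big\{1+\sigma_0^{-1}X_{il}\sum_jy_jg(t_{ij})\Big\}.$$

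Conditions b–d hold for $g=0$ and for $g=c\phi^*$ with $c$ small. Integrating out $U_i$ replaces $g(t_{ij})$ by $\bar g_{ij}$. The chi-squared divergence between the two laws of the sample is therefore at most $\exp(\sigma_0^{-2}\sum\bar g_{ij}^2)-1\le\exp(c^2\zeta_0/\sigma_0^2)-1$.

For small $c$, the total variation distance is at most $(1-2\alpha)/2$. Under $g=0$, an honest interval then contains both 0 and $c\rho$ with probability at least $(1-2\alpha)/2$. ∎

We call the last step the *two-point argument*.

## APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 1

Write $\mathcal E^2(\phi)=E\sum_j\bar\phi_{1j}^2$. By condition f, $\mathcal E^2(\phi)\asymp\iint_0^1\bar\phi^2(a,u)\,da\,dG(u)$. Because $\lambda_q\le\Delta$,

$$V(Q)\ge cQ^3/\Delta,\qquad Q\ge2. \tag{B.1}$$

Let $Q_n$ be the smallest $Q$ with $V(Q)/n\ge(\Delta/Q)^{2s}$. Then $2\le Q_n<\infty$. Since $V$ is nondecreasing, the infimum in (8) at $N=n$ lies between $(\Delta/Q_n)^s$ and $2\{\Delta/(Q_n-1)\}^s$. Therefore

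$$r(n)\asymp n^{-s/(2s+1)}+(\Delta/Q_n)^s. \tag{B.2}$$

### B.1 An Inversion Inequality

**Lemma B.1.** Let $t\in\mathcal T$. For $\Delta\le h\le1$ and $Q\ge2$ with $V(Q)<\infty$,

$$|\phi(t)|\le C\{h^s\|\phi\|_s+h^{-1/2}\mathcal E(\phi)\},\qquad |\phi(t)|\le C\{(\Delta/Q)^s\|\phi\|_s+V(Q)^{1/2}\mathcal E(\phi)\}.$$

The first inequality does not involve $Q$ and holds for every $G$.

*Proof.* Write $\mathcal E=\mathcal E(\phi)$. Choose $w\in\mathcal S(G)$ at which $\int_0^1\bar\phi^2(a,w)\,da$ is at most its $G$-average. Then

$$F(a)=\bar\phi^2(a,w)+\int\bar\phi^2(a,u)\,dG(u)\quad\text{satisfies}\quad\int_0^1F\le C\mathcal E^2 .$$

*Step 1: scales above $\Delta$.* Let $P$ be the Taylor polynomial of $\phi$ at $t$ of degree $s_0$. Let $I\subset[0,1]$ be an interval of length $h$ containing $t$. On $I$, we have $|\bar\phi(\cdot,w)-\bar P(\cdot,w)|\le Ch^s\|\phi\|_s$.

In the basis $\{(a-t)/h\}^j$, the map $P\mapsto\bar P(\cdot,w)$ is triangular with unit diagonal. Its entries are bounded because $w/h\le\kappa$, so its inverse is bounded. Equivalence of norms on polynomials gives

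$$\max_{j\le s_0}h^j|\phi^{(j)}(t)|\le C\Big\{h^{-1}\int_I\bar P^2(a,w)\,da\Big\}^{1/2}\le C(h^s\|\phi\|_s+h^{-1/2}\mathcal E).$$

This proves the first inequality. With $h=\Delta$, it also shows that $y\mapsto\phi(t+wy)$ has Hölder norm on $[-1,1]$ at most

$$H=C(\Delta^s\|\phi\|_s+\Delta^{-1/2}\mathcal E).$$

*Step 2: the erased frequencies.* Let $\Phi$ be a primitive of $\phi$. Put $e_q(y)=\exp(2\pi\mathrm iqy/w)$ and

$$c_q(x)=\frac1w\int_x^{x+w}\Phi(y)e_q(-y)\,dy .$$

Then $c_q'(x)=\bar\phi(x,w)e_q(-x)$. Also, since $u\bar\phi(y,u)=\Phi(y+u)-\Phi(y)$,

$$\frac uw\int_x^{x+w}\bar\phi(y,u)e_q(-y)\,dy=e_q(u)c_q(x+u)-c_q(x).$$

Combining these identities, for $0\le x\le1-\kappa\Delta$ and $u\in\mathcal S(G)$,

$$\{e_q(u)-1\}c_q(x)=\frac uw\int_x^{x+w}\bar\phi(y,u)e_q(-y)\,dy-e_q(u)\int_x^{x+u}\bar\phi(y,w)e_q(-y)\,dy. \tag{B.3}$$

In the rest of this step, sums are over $0<|q|<Q$, with $d_q=d_{|q|}(w)$ and $\lambda_q=\lambda_{|q|}(w)$. Split each integral in (B.3) into at most $\lceil\kappa\rceil$ pieces of length at most $w$. Apply Bessel's inequality and integrate with respect to $dG(u)$. This gives the first bound below, and the formula for $c_q'$ gives the second:

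$$\sum_qd_q^2|c_q(x)|^2\le C\Delta\int_x^{x+\kappa\Delta}F,\qquad \sum_q|c_q(x+w)-c_q(x)|^2\le w\int_x^{x+w}F .$$

Fix $x$, and let $x_1<x_2<\cdots$ be the points of $x+w\mathbb Z$ in $[0,1-\kappa\Delta]$. There are at least $1/(2w)$ of them. Put

$$z_q=d_q^2\sum_j|c_q(x_j)|^2+\sum_j|c_q(x_{j+1})-c_q(x_j)|^2 .$$

The preceding bounds give $\sum_qz_q\le C\Delta\mathcal E^2$.

Take $J$ consecutive points that include $x$, and compare $c_q(x)$ with the value of smallest modulus among them. By the Cauchy–Schwarz inequality,

$$|c_q(x)|^2\le2\{(Jd_q^2)^{-1}+J\}z_q .$$

Choose $J=\lceil\min\{1/d_q,1/(2w)\}\rceil$. The expression in braces is then at most $C\max(1/d_q,\Delta/d_q^2)=C\Delta/\lambda_q$. Hence

$$\sum_q\lambda_q|c_q(x)|^2\le C\Delta^2\mathcal E^2,\qquad 0\le x\le1-\kappa\Delta. \tag{B.4}$$

*Step 3: reconstruction.* Let $\eta$ be a smooth probability density supported in $[-3/4,-1/4]$, and put $\chi(y)=\int\eta(z)1\{z\le y<z+1\}\,dz$. This function is smooth, vanishes outside $[-3/4,3/4]$, and equals 1 on $[-1/4,1/4]$.

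Let $\psi$ be the 1-periodization of $\chi(y)\phi(t+wy)$. Its Hölder norm is at most $CH$, and $\psi(y)=\phi(t+wy)$ for $|y|\le1/4$. Fubini's theorem and integration by parts give its Fourier coefficients:

$$\psi_q=e_q(t)\int\eta(z)\Big\{\bar\phi(x,w)e_q(-x)+\frac{2\pi\mathrm iq}{w}c_q(x)\Big\}\,dz,\qquad x=t+wz. \tag{B.5}$$

Here $x\in[0,1-\kappa\Delta]$ because $t\in\mathcal T$.

Jackson's theorem, applied to de la Vallée Poussin means (Zygmund 1959, chap. 3), gives multipliers $\theta_q\in[0,1]$, depending only on $q$ and $Q$, with

$$\sup_y\Big|\psi(y)-\sum_{|q|<Q}\theta_q\psi_qe^{2\pi\mathrm iqy}\Big|\le CQ^{-s}\|\psi\|_s. \tag{B.6}$$

Thus $|\phi(t)|\le CQ^{-s}H+\sum_{|q|<Q}|\psi_q|$. The first terms in (B.5) contribute at most $CQ\Delta^{-1/2}\mathcal E$ to the sum. By (B.4) and the Cauchy–Schwarz inequality, the second terms contribute at most $CV(Q)^{1/2}\mathcal E$. The result follows from (B.1). ∎

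### B.2 The Upper Bounds

Let $1\le\zeta\le n$ and $N=n/\zeta$. Apply Lemma A.1 with $\langle\phi,\psi\rangle=N\,E\sum_j\bar\phi_{1j}\bar\psi_{1j}$, so that $\|\phi^*\|_s\le1$ and $\mathcal E^2(\phi^*)\le\zeta/n$. Lemma B.1 gives $\rho\le Cr(N)$. For the term $Q=1$ of (8), use its first inequality with $h=\max(\Delta,N^{-1/(2s+1)})$.

Consider the independent random functionals $\Lambda_i(\phi)=\sum_j\bar\phi^*_{ij}\bar\phi_{ij}$ on the Sobolev space $H^1[0,2]$. Window averages are uniformly bounded functionals on this space. Hence $\|\Lambda_i\|\le C$ and $\sum_iE\|\Lambda_i\|^2\le Cn\mathcal E^2(\phi^*)\le C\zeta$.

We use Bernstein's inequality in Hilbert space (Pinelis 1994). If independent centered elements have norms at most $b$ and second moments summing to at most $v$, then the norm of their sum exceeds $y$ with probability at most $2\exp\{-y^2/(2v+2by/3)\}$. Because $s\ge1$, the unit Hölder ball is bounded in $H^1$. So for $x>0$, with probability at least $1-2e^{-x}$,

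$$\sup_{\|\phi\|_s\le1}\Big|\sum_i\{\Lambda_i(\phi)-E\Lambda_i(\phi)\}\Big|\le C(\zeta+x).$$

On this event take $v_{ij}=\rho\bar\phi_{ij}^*/\zeta$. Lemma A.1 gives $B(\mathbf v,t)\le C\rho(1+x/\zeta)$. The choice $\phi=\phi^*$ in the last display gives $\zeta|\mathbf v|^2\le C\rho^2(1+x/\zeta)$. The minimizer in (4) does at least as well, so

$$P\{R(t;\zeta)>Cr(n/\zeta)(1+x/\zeta)\}\le2e^{-x}.$$

With $\zeta=\zeta_0$, integration gives $ER(t;\zeta_0)\le Cr(n)$. With $\zeta=\zeta_1$, a union bound over the grid gives $E\max_{t'}R(t';\zeta_1)\le Cr(n/\log n)$. The term $L/n$ in (7) is of smaller order. Theorem 1(a), applied conditionally on the design, gives honesty. ∎

### B.3 The Lower Bound

For a function $g$ on $\mathbb R$, let $P_g$ be the law of one subject's observed data in the normal submodel with $\beta_l=g$.

**Lemma B.2.** If $|g|\le L$ and $0<\tau\le\Delta$, then

$$\chi^2(P_{g(\cdot+\tau)},P_g)\le C\Big(\frac\tau\Delta\Big)^2\iint_0^2\{g(y+u)-g(y)\}^2\,dy\,dG(u).$$

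*Proof.* Condition on the subject's design and covariates. Let $p_x$ be the normal density with covariance $\sigma_0^2\mathbf I$ and mean $(X_lg(a_j+x))_j$. The density of the outcomes under $g$ is $\bar p=W^{-1}\int_0^Wp_x\,dx$. The density under $g(\cdot+\tau)$ differs from it by

$$\frac1W\int_\tau^{W+\tau}p_x\,dx-\frac1W\int_0^Wp_x\,dx=\frac1W\int_0^\tau(p_{W+x}-p_x)\,dx. \tag{B.7}$$

Jensen's inequality gives $1/\bar p\le W^{-1}\int_0^Wp_z^{-1}\,dz$.

All the means lie in a fixed cube of dimension at most $m$. On this cube, the gradient of a normal density with respect to its mean has bounded norm in $L^2(1/p_z)$. Therefore

$$\int\frac{(p_{W+x}-p_x)^2}{p_z}\le C\sum_j\{g(a_j+x+W)-g(a_j+x)\}^2 .$$

By the Cauchy–Schwarz inequality in (B.7), the conditional divergence is at most $\tau W^{-2}$ times the integral of the right side over $0\le x\le\tau$. Take expectations and use condition f. ∎

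Fix $Q\ge2$ and $w\in\mathcal S(G)$. Write $d_q=d_q(w)$, $\lambda_q=\lambda_q(w)$, and $V_w=\sum_{1\le q<Q}q^2/\lambda_q$. If some $d_q$ vanishes, replace it by $\epsilon>0$ throughout the construction and let $\epsilon\downarrow0$ at the end.

Choose a real Schwartz function $K$ with $K\ge1/2$ on $[-2,2]$ whose spectrum lies in $[-1/(8\kappa),1/(8\kappa)]$, with frequencies measured in cycles. A sufficiently wide dilation of any band-limited real Schwartz function with value 1 at 0 will do. Define

$$g_q(y)=K(d_qy/\Delta)\sin(2\pi qy/w),\qquad g(y)=\frac{\delta Q}{V_w}\sum_{1\le q<Q}\frac q{\lambda_q}\,g_q(y-t),\qquad \tau=\frac\Delta{4Q}.$$

*Smoothness.* The Hölder norm of $g_q$ on $\mathbb R$ is at most $C(q/\Delta)^s$. Since $q^{s+1}\le Q^{s-1}q^2$, that of $g$ is at most $C\delta(Q/\Delta)^s$.

*Separation.* We have $g_q(0)=0$ and $g_q(\tau)\ge q/(2\kappa Q)$. Hence $g(t+\tau)-g(t)\ge\delta/(2\kappa)$.

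*Divergence.* For $u\in\mathcal S(G)$, the function $K(y)\{g_q(y+u)-g_q(y)\}$ has spectrum within $1/(4w)$ of $\pm q/w$. These functions are therefore orthogonal in $L^2(\mathbb R)$ for different $q$. The decay of $K$ and $K'$ gives

$$|g_q(y+u)-g_q(y)|\le C\,\frac{|\sin(\pi qu/w)|+d_q}{1+d_q|y|/\Delta}.$$

Consequently

$$\iint K^2(y)\{g_q(y+u)-g_q(y)\}^2\,dy\,dG(u)\le Cd_q^2\min(1,\Delta/d_q)=C\lambda_q .$$

Since $K(y-t)\ge1/2$ for $y\in[0,2]$, Lemma B.2 and orthogonality yield, whenever $|g|\le L$,

$$\chi^2(P_{g(\cdot+\tau)},P_g)\le\frac C{Q^2}\Big(\frac{\delta Q}{V_w}\Big)^2\sum_q\frac{q^2}{\lambda_q}=\frac{C\delta^2}{V_w}.$$

Take $\delta=c\min\{(\Delta/Q)^s,(V_w/n)^{1/2}\}$ with $c$ small. Both curves then have norm at most $L/4$, and the two-point argument gives $\ell_n(t)\ge c\delta$. Taking the supremum over $w$ with $Q=Q_n$ yields $\ell_n(t)\ge c(\Delta/Q_n)^s$.

For the other term of (B.2), reveal the $U_i$. Compare 0 with a smooth bump at $t$ of width $h=n^{-1/(2s+1)}$ and height $ch^s$. The $t_{ij}$ have intensity at most $\nu_1$, so the Kullback–Leibler divergence is at most $Cc^2nh^{2s+1}=Cc^2$. The two-point argument gives $\ell_n(t)\ge ch^s$. This proves Theorem 2. ∎

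*Proof of Remark 2.* The bump argument applies around any $\boldsymbol\beta$. For the other term, assign each subject to one of two groups by a fair coin, keeping the covariates and normal errors as before. The first group has mean curve $2\mathbf X^T\boldsymbol\beta-2X_lg$. The second has mean curve $2X_lg$ under one hypothesis and $2X_lg(\cdot+\tau)$ under the other.

The coefficient vector is $\boldsymbol\beta$ under the first hypothesis. Under the second, its $l$th entry changes by $g(\cdot+\tau)-g$. The group effect adds to the error a centered term bounded by $(k+2)L/2\le\sigma/2$, so conditions c and d hold. The divergence bound remains valid even if the groups are revealed. ∎

### B.4 Proof of Corollary 1

(a) Suppose that $G$ is concentrated on $b\mathbb Z$ for some $b>0$. Then $d_q(w)=0$ for $q=w/b$, so $Q_n$ is bounded. Otherwise each $d_q$ is positive and continuous on the compact set $\mathcal S(G)$. Every $V(Q)$ is then finite, and $r(n)\to0$.

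(b) Taking $Q=1$ in (8) proves sufficiency. By (B.1), $r(n)\ge c\min\{\Delta^s,(\Delta^2/n)^{s/(2s+3)}\}$. If $\Delta=An^{-1/(2s+1)}$ with $A\ge1$, then this bound equals $cA^{2s/(2s+3)}n^{-s/(2s+1)}$, which proves necessity.

(c) The variable $qW/w$ is uniform on an interval that contains the integer $q$ and has length of order $q\gamma$. Hence $d_q(w)\asymp\min(1,q\gamma)$. For $Q\ge2$ and $h=\Delta/Q$,

$$V(Q)\asymp\frac{Q^3}\Delta+\frac{Q^2}{\Delta\gamma}+\frac Q{\gamma^2}=\frac{\Delta^2}{h^3}+\frac\Delta{\gamma h^2}+\frac\Delta{\gamma^2h}.$$

Let $h_n$ be the value of $h$ at which the right side equals $nh^{2s}$. Then $\Delta/Q_n\asymp\min(\Delta,h_n)$, and (B.2) gives the formula. ∎

## APPENDIX C: PROOF OF THEOREM 3

Here $\Delta$ is fixed, so $\lambda_q\asymp d_q^2$. The first row of Table 1 follows from Theorem 2 and the proof of Corollary 1(a).

### C.1 Pointwise Intervals

By (B.1), $V(Q)\ge cQ^3$, so $\ell_n(t)\ge cn^{-s/(2s+3)}$ for every $G$. If $G$ has a nonzero absolutely continuous part, then continuity and the Riemann–Lebesgue lemma give $\inf_{q,w}d_q(w)>0$. In that case $V(Q)\asymp Q^3$.

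Now let $G$ have $M=p+1$ support points. Fix one of them as $w$, and let $\boldsymbol\vartheta\in\mathbb R^p$ contain the ratios of the others to $w$. Then $d_q\asymp\max_j\|q\vartheta_j\|_{\mathbb Z}$. Define

$$\mathcal N_Q(\epsilon)=\#\{1\le q<Q:\max_j\|q\vartheta_j\|_{\mathbb Z}\le\epsilon\},\qquad S(Q)=\sum_{1\le q<Q}d_q^{-2}.$$

*Upper bounds.* Under (9), the points $q\boldsymbol\vartheta$, $0\le q<Q$, are $cQ^{-1/p}$-separated in the $p$-dimensional torus. Comparing volumes gives

$$\mathcal N_Q(\epsilon)\le CQ\epsilon^p,\qquad \mathcal N_Q(\epsilon)=0\quad\text{for }\epsilon<cQ^{-1/p}. \tag{C.1}$$

Summation over dyadic $\epsilon$ yields

$$S(Q)\le\begin{cases}CQ^2,&p=1,\\ CQ\log Q,&p=2,\\ CQ,&p\ge3.\end{cases} \tag{C.2}$$

The last bound also holds for almost every $\boldsymbol\vartheta$. Fix $b>0$. Schmidt (1964) showed that, for almost every $\boldsymbol\vartheta$, the number of $q<Q$ with $q\boldsymbol\vartheta$ in a box of the torus is $Q$ times its volume plus $O(Q^b)$, uniformly over boxes. By the Borel–Cantelli lemma, almost every $\boldsymbol\vartheta$ also has $\mathcal N_Q(\epsilon)=0$ for $\epsilon<cQ^{-1/p-b}$. For $p\ge3$ and small $b$, it follows that

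$$S(Q)\le CQ+CQ^{2/p+3b}\le CQ .$$

For almost every choice of lengths, this holds for all $M$ choices of $w$.

*Lower bounds.* For any $\boldsymbol\vartheta$, the pigeonhole principle gives $\mathcal N_Q(\epsilon)\ge Q\lceil1/\epsilon\rceil^{-p}-1$. For $p=1$ and large $Q$, this implies $S(Q)\ge cQ^2$. For $p=2$ and large $Q$, it implies

$$S(Q)\ge\sum_{1\le q<Q}\frac1{\max(d_q^2,Q^{-1/2})}\ge c\int_{Q^{-1/4}}^1\mathcal N_Q(\epsilon)\epsilon^{-3}\,d\epsilon\ge cQ\log Q. \tag{C.3}$$

Under (9), (C.2) shows that the terms with $q<bQ$ contribute at most half of these lower bounds when $b$ is a small constant. The remaining terms have $q^2\ge b^2Q^2$. Thus $V(Q)\asymp Q^4$, $Q^3\log Q$, and $Q^3$ in the second, third, and fourth rows of Table 1. Theorem 2 gives the pointwise column.

For three badly approximable lengths, the same argument shows that

$$V^*(Q):=\sum_{1\le q<Q}\frac{q^2}{\max(d_q^2,Q^{-1/2})}\ge cQ^3\log Q. \tag{C.4}$$

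*Necessity of four lengths.* Suppose that $\ell_n(t)=O(n^{-s/(2s+3)})$. Theorem 2 and (B.2) give $Q_n\ge cn^{1/(2s+3)}$. The definition of $Q_n$ then gives $V(Q)=O(Q^3)$, and summation over dyadic blocks gives $S(Q)=O(Q)$. If $M\le3$, this contradicts (C.3), which applies after $\boldsymbol\vartheta$ is padded with zeros if necessary.

### C.2 Lower Bounds for Bands

**Lemma C.1.** For any fixed $G$ and $w\in\mathcal S(G)$, define $V^*(Q)$ as in (C.4). For all large $Q$, in the normal submodel,

$$\ell_n(\mathcal T)\ge c\min\big[Q^{-s},\{V^*(Q)\log Q/n\}^{1/2}\big].$$

*Proof.* Let $b_q$ be the $q$th term of $V^*=V^*(Q)$. Then $b_q\le Q^{5/2}$ and $V^*\ge cQ^3$. Let $\delta$ be a small constant times the minimum in the lemma, and put

$$g(y)=\frac\delta{V^*}\sum_{1\le q<Q}b_q\cos(2\pi qy/w).$$

Then $g(0)=\delta$, and every translate of $g$ has Hölder norm at most $C\delta Q^s\le L$. The mean square $\Gamma$ of $g$ over a period satisfies

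$$\Gamma\le\delta^2Q^{5/2}/V^*\le C\delta^2Q^{-1/2}.$$

Hence $g>\delta/2$ on a fraction at most $CQ^{-1/2}$ of each period. We can therefore choose successively $J\ge cQ^{1/2}$ points $z_j\in\mathcal T$ with $g(z_j-z_{j'})\le\delta/2$ for $j\ne j'$. The translates $f_j=g(\cdot-z_j)$ are $\delta/2$-separated in the supremum norm on $\mathcal T$.

Let $f$ be one of these translates. Let $U$ and $U'$ be independent delays given the design. The formula for normal mixtures gives

$$1+\chi^2(P_f,P_0)=E\exp\Big\{\sigma_0^{-2}\sum_jf(a_j+U)f(a_j+U')\Big\}.$$

The exponent is bounded, so $e^x\le1+x+Cx^2$ yields $\chi^2(P_f,P_0)\le C\{\mathcal E^2(f)+\Gamma^2\}$.

Averaging over a window of length $u$ multiplies the amplitude at frequency $q/w$ by $|\sin(\pi qu/w)|/(\pi qu/w)$. Therefore

$$\mathcal E^2(f)\le\frac{C\delta^2}{V^{*2}}\sum_q\frac{b_q^2d_q^2}{q^2}\le\frac{C\delta^2}{V^*}.$$

Since $\delta\le Q^{-s}\le Q^{-1}$, we also have $\Gamma^2\le(\delta^2/V^*)(\delta^2Q^5/V^*)\le C\delta^2/V^*$.

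The Kullback–Leibler divergence of each $P_{f_j}^n$ from $P_0^n$ is thus at most a small multiple of $\log J$. By Fano's inequality, no rule identifies $j$ with average probability above $1/4$.

Suppose that an honest band had expected width at most $\delta/8$ under every $f_j$. It would contain the true $f_j$ and no other with probability at least $3/4-\alpha>1/4$. This is a contradiction. ∎

For every $G$, take $Q\asymp(n/\log n)^{1/(2s+3)}$ and use $V^*\ge cQ^3$. This gives $\ell_n(\mathcal T)\ge c(\log n/n)^{s/(2s+3)}$.

For three badly approximable lengths, take $Q\asymp(n/\log^2n)^{1/(2s+3)}$ and use (C.4). This gives $\ell_n(\mathcal T)\ge c(\log^2n/n)^{s/(2s+3)}$.

In the last two rows of Table 1, these bounds match the upper bound $Cr(n/\log n)$ of Theorem 2.

### C.3 A Band Without a Logarithm for Two Lengths

Let $\mathcal S(G)=\{w,u\}$ be badly approximable. The lower bound follows from the pointwise one. For the upper bound, let $T_{ij}$ and $\phi$ be as in Appendix A, and put $Q=\lceil n^{1/(2s+4)}\rceil$. By (A.1) and Markov's inequality, it suffices to estimate $\phi$ with expected supremum error at most $C(Q^{-s}+Q^2n^{-1/2})$.

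Cover $\mathcal T$ by finitely many intervals $[t-w/4,t+w/4]$ with $t\in\mathcal T$, and consider one of them. By (B.6), it remains to estimate $\sum_{|q|<Q}\theta_q\psi_qe^{2\pi\mathrm iqy}$ uniformly in $y$.

The identities (B.3) and (B.5) hold for any choice of $w$. Together they give

$$\psi_q=\sum_{v\in\{w,u\}}\int_0^1H_q(a,v)\bar\phi(a,v)\,da ,$$

where $H_q$ does not depend on $\phi$, and $H_0$ is bounded. For $q\ne0$, $H_q(a,v)$ is a sum of at most two terms. Each is the product of $e_q(-a)$, a constant of modulus at most $CQ/d_q$, and a bounded function of $a$ that does not depend on $q$.

Estimate $\psi_q$ without bias by

$$\frac1n\sum_{i,j}\frac{H_q(a_{ij},W_i)\,T_{ij}}{G(\{W_i\})\,\nu(a_{ij}\mid W_i)},$$

and let $\xi_q$ be the error. Then $E|\xi_0|\le Cn^{-1/2}$. Group the other frequencies into the sets

$$A_j=\{q:0<|q|<Q,\ 2^{j-1}<Q\|qu/w\|_{\mathbb Z}\le2^j\},$$

and put $F_j(y)=\sum_{q\in A_j}\theta_q\xi_qe^{2\pi\mathrm iqy}$. By (C.1), $A_j$ is empty for $j<-C$, and both $A_j$ and the sumset $A_j+A_j$ have at most $C2^j$ elements. In particular,

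$$D_j^2:=\sum_{q\in A_j}Q^2/d_q^2\le CQ^42^{-j}.$$

For each $y$, the function $\sum_{q\in A_j}\theta_qe^{2\pi\mathrm iqy}H_q$ has $L^2$ norm at most $CD_j$ by orthogonality. Its supremum norm is at most $CQ^{1/2}D_j$ by the Cauchy–Schwarz inequality. The $T_{ij}$ have bounded conditional fourth moments, and the subjects are independent. Hence

$$E|F_j(y)|^4\le CD_j^4(n^{-2}+Qn^{-3})\le CD_j^4n^{-2}.$$

The trigonometric polynomial $F_j^2$ has its frequencies in $A_j+A_j$. The Cauchy–Schwarz inequality and Parseval's identity give $\|F_j\|_\infty^4\le C2^j\int_0^1|F_j|^4$. Therefore

$$E\|F_j\|_\infty\le C2^{j/4}D_jn^{-1/2}\le C2^{-j/4}Q^2n^{-1/2}.$$

Summing over $j\ge-C$ gives the required bound and completes the proof of Theorem 3. ∎
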